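# Common Causes Determine How Fast Qualitative Bounds on Probability Distributions Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wellman showed that the signs of qualitative influences turn state-space abstraction in a Bayesian network into guaranteed bounds on a distribution of interest. Their theorem does not say how far apart the bounds are. We determine the worst-case width for every signed graph. A graphical test divides the nodes that can be abstracted into two kinds. For the first kind, the width attainable with $k$ superstates is of order $k^{-1/D}/\sqrt D$, however many original states there are, where $D-1$ counts the common causes of the node and the query. The upper and lower estimates agree up to an absolute constant once $k\ge 2^{D+1}$, and superstates of roughly equal probability attain the rate. For the second kind, the worst-case width is 1 for every $k$. The error guarantee extends to many abstracted nodes, which may share children, and to evidence below them.

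## 1 Introduction

Approximate inference in Bayesian networks is NP-hard in general (Dagum & Luby 1993), so a method that stops early should report how wrong it may be. Bounded conditioning (Horvitz, Suermondt, & Cooper 1989) and localized partial evaluation (Draper & Hanks 1994) do this by returning intervals that contain the exact answer.

When the expense comes from variables with many states, a natural remedy is to merge adjacent states into *superstates*. Wellman and Liu (1994) built an anytime algorithm on this idea, and noted that they had no analysis relating its accuracy to the degree of refinement. Liu and Wellman (1998) then used qualitative influences to make the abstract networks yield lower and upper bounds. These bounds improve under refinement and become exact when every state has been restored. That guarantee leaves open whether they are useful any earlier.

The error estimates we know for such rounding concern chains, trees, or particular arithmetic operations (Meka & Zuckerman 2013; Cohen, Shimony, & Weiss 2015; Ando 2019). In a chain or a tree of tasks, the rounded variable is independent of everything with which it is later combined. In a general network it is not.

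This paper strengthens the theorem of Liu and Wellman to a sharp quantitative statement for arbitrary signed graphs. We characterize the nodes for which the bounds converge independently of the number of original states. For these nodes, width $\varepsilon$ requires $\Theta(\varepsilon^{-D})$ superstates in the worst case, so every common cause of the node and the query costs one more factor of $1/\varepsilon$.

Section 2 recalls the definitions and the earlier theorem. Section 3 states the main result and proves that the bounds are valid. Section 4 proves the error estimates and their optimality. Section 5 gives applications, and Section 6 discusses earlier work.

## 2 Background

### 2.1 Qualitative relationships

Every variable has a finite, totally ordered set of states. We write $F(y\mid p)$ for the cumulative distribution function (CDF) of $Y$ given a configuration $p$ of its parents.

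**Definition 1 (cf. Wellman 1990)** *A signed graph $G$ is a directed acyclic graph whose arcs are marked $+$, $-$, or $?$. A Bayesian network on $G$ conforms to $G$ if $F(y\mid p)$ is nonincreasing in each parent whose arc is marked $+$, and nondecreasing in each parent whose arc is marked $-$.*

The mark $?$ imposes no constraint, and $G$ does not limit the numbers of states. Paths are directed and may consist of one node. An *ancestral ordering* lists parents before children. The *family* of a node consists of the node and its parents.

We use the standard *quantile representation* of a network. Take independent variables $U_X$, uniform on $[0,1]$, and set
$$X=Q_X(p,U_X)=\min\{x:F(x\mid p)\ge U_X\}.$$
The function $Q_X$ is nondecreasing in $U_X$ and in every parent whose arc is marked $+$.

### 2.2 Bounds of probability distributions

The quantity of interest is $F(z\mid e)$, for a query node $Z$ and evidence $E=e$ of positive probability. To *strengthen* a node is to replace its conditional CDFs by pointwise smaller ones. To *weaken* it is to replace them by larger ones.

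**Theorem A (Liu & Wellman 1998, Theorem 1)** *Let $Y=\{Y^i\}$ be the children of $A$, with $Z\notin Y$. Suppose that:*

1. *$F(z\mid e,y)$ is monotone in each $y^i$, in a direction depending only on $i$;*
2. *$E\cup Y$ separates $Z$ from $A$;*
3. *some ancestral ordering places $E$ before $A$ and $A$ before $Y$;*
4. *no $Y^i$ descends from another.*

*Then strengthening a $Y^i$ in which $F(z\mid e,y)$ is nonincreasing, or weakening one in which it is nondecreasing, gives a lower bound of $F(z\mid e)$. The opposite operations give an upper bound.*

Their Theorem 2 treats the case $Z\in Y$ under conditions 3 and 4.

They apply these theorems through the *dominance policy*. Partition the states of each abstracted node into intervals, the superstates. Write $p'\sim p$ if two parent configurations put each abstracted parent in the same superstate and agree on the other parents. The policy replaces $F(y\mid p)$ by
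$$\min_{p'\sim p}F(y\mid p')\quad\text{(strengthening)}\qquad\text{or}\qquad \max_{p'\sim p}F(y\mid p')\quad\text{(weakening)}.\tag{1}$$
The children then depend only on superstates, so the states within a superstate can be summed together. In proofs we leave them unsummed, which changes no probability.

## 3 Bounding probability distributions

Consider the diamond with arcs $C\to A\to Z$ and $C\to B\to Z$, all marked $+$. When $A$ is abstracted, (1) rounds $A$ to the top or the bottom of its superstate. Rounding matters when that superstate contains the value of $A$ at which $Z$ would cross $z$. This critical value depends on $B$, and through $C$ it can tend to fall in the same superstate as $A$. Our theorem measures how often the signs allow this to happen.

We first absorb the evidence into the graph. Let $\mathrm{An}(E)$ consist of $E$ and its ancestors. Until Section 4.5 we abstract only nodes outside $\mathrm{An}(E)$, as in condition 3. Such nodes cannot affect a query in $\mathrm{An}(E)$, so we assume $Z\notin\mathrm{An}(E)$.

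**Definition 2** *Link two nodes of $\mathrm{An}(E)\setminus E$ if both lie in the family of one node of $\mathrm{An}(E)$, and call the connected components clusters. The query graph $G^*$ is obtained from $G$ as follows.*

1. *Delete $E$ and all arcs within $\mathrm{An}(E)$.*
2. *For each cluster, add a new root with a $?$ arc to each member.*
3. *Delete all nodes with no path to $Z$.*

Without evidence, $G^*$ consists simply of $Z$ and its ancestors. A *candidate* is a node of both $G$ and $G^*$ that is outside $\mathrm{An}(E)\cup\{Z\}$.

**Definition 3** *The following notions refer to $G^*$.*

- *A node is **decisive** if its paths to $Z$ contain no $?$ and all have the same product of signs. In particular, $Z$ is decisive.*
- *A candidate is **admissible** if all its children are decisive.*
- *A **common cause** of a candidate $A$ is a node $C\notin\{A,Z\}$ with a path to $A$ and a path to $Z$ that share only $C$. We write $D(A)$ for one plus the number of common causes.*
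- *A candidate is **regular** if it and all its common causes are decisive.*

Descendants of decisive nodes are decisive, so regular nodes are admissible. We reverse the state order of every decisive node whose paths to $Z$ have negative sign. After this change, **every arc leaving a decisive node is marked $+$**.

Suppose that a set of admissible nodes is abstracted. Let $\underline F(z\mid e)$ result from using the minimum in (1) at all their children, and $\overline F(z\mid e)$ from using the maximum. The *width* is $\max_z[\overline F(z\mid e)-\underline F(z\mid e)]$. When $A$ alone is abstracted, define
$$W_k(A)=\sup_{\text{conforming networks},\ e}\ \ \min_{\text{partitions into at most }k\text{ superstates}}\text{width}.$$
Finally, put $\Psi_D(0)=0$, $\Psi_D(1)=1$, and
$$\Psi_D(\delta)=\min\left\{\delta^{1/D},\ \frac{10}{\sqrt D\,(\delta^{-1/D}-1)}\right\}\qquad(0<\delta<1).$$

**Theorem 1** *The following hold for every signed graph.*

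1. *Strengthening decisive nodes outside $\mathrm{An}(E)$ gives a lower bound of $F(z\mid e)$, and weakening them gives an upper bound. In particular, $\underline F\le F\le\overline F$ for any set $\mathcal A$ of abstracted admissible nodes. Splitting a superstate loosens neither bound.*

2. *Suppose that each $A\in\mathcal A$ is regular, and that each of its superstates with more than one state has probability at most $\delta_A$ given $e$. Then, for every $z$, each of $F-\underline F$ and $\overline F-F$ is at most*
$$\sum_{A\in\mathcal A}\Psi_{D(A)}(\delta_A).$$
*The probabilities may be taken all in the original network, or all in the abstract network that gives the bound in question.*

3. *If $A$ is regular, $D=D(A)$, and $k\ge2^{D+1}$, then*
$$\frac{1}{20\sqrt D\,k^{1/D}}\ \le\ W_k(A)\ \le\ \frac{40}{\sqrt D\,k^{1/D}}.$$
*The lower estimate holds for all $k\ge1$.*

4. *If $A$ is admissible but not regular, then $W_k(A)=1$ for every $k$.*

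**Example 1** *In the diamond, $D(A)=2$, so the rate is $k^{-1/2}$. Deleting $C\to B$ improves it to $k^{-1}$. Marking $C\to B$ with $-$ instead leaves the bounds valid, but makes $W_k(A)=1$ for every $k$.*

**Example 2** *Take $n$ layers of two nodes each. Join each node to both nodes of the next layer, join the last layer to $Z$, and mark all arcs $+$. The moral graph has treewidth at most 3, yet a node in the last layer has $D=2n-1$. Width $1/(40\sqrt D)$ can require $2^D$ superstates. Thus treewidth does not control the rate.*

We prove part 1 here and the other parts in Section 4. The first lemma removes the evidence from both the upper and the lower estimates.

**Lemma 1** *(a) Given a network conforming to $G$ and evidence $e$, there is a network conforming to $G^*$ in which the candidates and $Z$ keep their tables, with $e$ substituted, and have their posterior joint distribution. Its remaining tables depend only on $e$ and the tables of $\mathrm{An}(E)$.*

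*(b) Given a network conforming to $G^*$, there are a network conforming to $G$ and evidence $e$ that give $Z$ the same distribution, both exactly and under every abstraction of candidates.*

*Proof.* (a) After $e$ is substituted, each table of a node in $\mathrm{An}(E)$ involves at most one cluster. The normalized product of these tables is therefore a product of distributions $\pi_K$, one for each cluster $K$. Let the new root of $K$ draw a configuration from $\pi_K$, and let each member read off its coordinate. Deleting nodes with no path to $Z$ does not affect the others.

(b) Let $\Omega_K$ be the set of configurations of the members of $K$ that survive in $G^*$, a single point if none survives. Let $\pi_K$ be their joint distribution. Different clusters are independent.

Give $X\in K$ the *ordinary* states $\Omega_K$, ordered so that the $X$-coordinate, if present, is nondecreasing. Give each evidence node one ordinary state, its observed value. Give all these nodes a new least state $\bot$ and a new greatest state $\top$.

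For $X\in\mathrm{An}(E)$ with parent configuration $p$, define the table as follows.

- An ordinary state $s$ has probability $\eta$ if the whole family is then in ordinary states and its unobserved members hold the same configuration. Otherwise $s$ has probability 0. At one chosen member of each $K$, multiply this probability by $\pi_K(s)$.
- The state $\top$ has probability $\theta_X(p)\in[1/4,1/2]$, where $\theta_X$ is strictly increasing in the $+$ parents and strictly decreasing in the $-$ parents.
- The state $\bot$ has the remaining probability.

For $s\ne\bot$ we have $\Pr(X\ge s\mid p)=\theta_X(p)+O(\eta)$, so the tables conform for small $\eta>0$. An ordinary state forces ordinary states at the parents. Given $e$, therefore, all of $\mathrm{An}(E)$ is ordinary and the members of each cluster agree. Their common configurations are independent with distributions $\pi_K$.

The candidates and $Z$ keep their given tables. They ignore parents in $E$. From a cluster member $X$ they read the $X$-coordinate, treating $\bot$ and $\top$ as its least and greatest values. This reading is monotone and commutes with (1). All remaining nodes get a single state. ∎

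In proving Theorem 1 we may now assume that $G=G^*$ and that there is no evidence.

*Proof of part 1.* Use the same uniform variables for the original and the strengthened network, and mark the latter by primes. A node that is not decisive has no decisive ancestor, so $X'=X$. For decisive nodes, induction along an ancestral ordering gives
$$X'=Q'_X(p',U_X)\ge Q_X(p',U_X)\ge Q_X(p,U_X)=X,$$
because $p'$ differs from $p$ only by increases at decisive parents. Hence $Z'\ge Z$. Weakening is symmetric.

The abstract networks again conform to $G$. Indeed, a minimum or maximum over the superstate of one parent preserves monotonicity in the other parents. If that parent's own arc is signed, the extremum is attained at a fixed end of the superstate, and this end is a nondecreasing function of the state. Coarsening a partition further strengthens the strengthened network and further weakens the weakened one. The first paragraph therefore gives the claim about splitting. ∎

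Admissibility is necessary if validity is to follow from the signs alone. Suppose a child $Y$ of $A$ is not decisive. Let $A$ be a fair bit, let $Y$ be a copy or complement of $A$, and merge the two states of $A$. Either operation in (1) makes $Y$ constant. The signs permit both a network in which $Z$ copies $Y$ and one in which $Z$ complements $Y$, with all other dependencies trivial. The errors in these two networks have opposite directions.

Theorem 1 contains Theorem A. We read condition 2 as d-separation and assume $\Pr(e,y)>0$, so that condition 1 is meaningful. Give $Y^i$ a new root parent that selects its table. An active trail from this root to $Z$, given $E\cup Y$, would yield one from $A$. Thus $F(z\mid e,y)$ does not depend on the tables of $Y$.

We may therefore keep only $\mathrm{An}(E\cup Y)$ and attach a fresh copy of $Z$ with parents $Y$ and table $F(z\mid e,y)$. By conditions 3 and 4, this copy is the only child of each $Y^i$. By condition 1, its arcs are signed. Each $Y^i$ is then decisive, and part 1 gives Theorem A. In the setting of their Theorem 2, $Z$ is already the only child of $A$ in $G^*$.

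## 4 State-space abstraction

### 4.1 Blocks and incomparable sets

Fix a candidate $A$. Call $A$, $Z$, and the common causes of $A$ the *gates*. We use the following case of Menger's (1927) theorem: between two sets of nodes there are either two disjoint paths, or a single node that meets all paths.

**Lemma 2** *The nodes can be partitioned into blocks, each containing exactly one gate, so that:*

*(i) a non-gate has all its children in its own block, and a common cause has children in at least two blocks;*

*(ii) every path from $X$ to $\{A,Z\}$ contains the gate of the block of $X$;*

*(iii) if a node $V$ lies on every path from $X$ to $\{A,Z\}$, then $X$ and $V$ are in the same block.*

*Proof.* Set $\gamma(A)=A$ and $\gamma(Z)=Z$, and process the other nodes children first. If $\gamma$ has one value on all children of $X$, let $\gamma(X)$ be that value. Otherwise let $\gamma(X)=X$. The blocks are the level sets of $\gamma$.

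Induction shows that $\gamma(X)$ is a fixed point of $\gamma$ and lies on every path from $X$ to $\{A,Z\}$. It also gives (iii): if $X\neq V$, then $X\notin\{A,Z\}$ and every child of $X$ satisfies the same hypothesis, so $\gamma(X)=\gamma(V)$.

It remains to see that the fixed points are the gates. A common cause is fixed because its two paths share no other node. If $X$ is not a gate, apply Menger's theorem to the children of $X$ and $\{A,Z\}$. Some proper descendant $V$ lies on every path from $X$ to $\{A,Z\}$, so $\gamma(X)=\gamma(V)\ne X$. ∎

Order the cube $[0,1]^D$ coordinatewise. A set is *order-convex* if it contains $v$ whenever it contains points $u,u'$ with $u\le v\le u'$.

**Lemma 3** *Let $S_1,\dots,S_q\subseteq[0,1]^D$ be order-convex finite unions of boxes, each of volume at most $\delta$. Suppose no point of one set is comparable with a point of another. Then their union $S$ has volume at most $\Psi_D(\delta)$.*

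*Proof.* Assume $0<\delta<1$ and $\varepsilon=\operatorname{vol}(S)>0$, and put $\lambda=\delta^{-1/D}$. Comparable points of $S$ lie in the same $S_j$. Hence $S$ is order-convex, and a line parallel to axis $i$ meets $S$ in an interval contained in a single $S_j$. Denote the endpoints of this interval by $s_i\le t_i$ and its length by $\ell_i$. These are functions of the other coordinates $u_{-i}$. Write $\int_i$ for integration over those $u_{-i}$ with $\ell_i>0$.

*Step 1: the intervals are short.* Let $U$ be uniform on an $S_j$ of positive volume, and let $h$ denote differential entropy. By the chain rule, and because conditioning reduces entropy,
$$\ln\delta\ge h(U)\ge\sum_i h(U_i\mid U_{-i})=\sum_i\mathbb E\ln\ell_i .$$
Multiplying by $\operatorname{vol}(S_j)$ and summing over $j$ gives
$$\varepsilon\ln\lambda\le\frac1D\sum_i\int_S\ln\frac1{\ell_i}.\tag{2}$$
Let $V_1,\dots,V_D$ be positive functions with product 1. Replacing $1/\ell_i$ by $V_i/\ell_i$ leaves the right side of (2) unchanged, so Jensen's inequality gives
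$$\varepsilon\lambda\le\frac1D\sum_i\int_S\frac{V_i}{\ell_i}.\tag{3}$$
With $V_i=1$, each integral is at most 1. This proves $\varepsilon\le\delta^{1/D}$.

*Step 2: a bound on the endpoints.* Let $B$ be the upward closure of $S$. By order-convexity, $B'=B\setminus S$ is also upward closed. On a line that meets $S$, the sections of $B$ and $B'$ begin at $s_i$ and $t_i$ respectively.

Let $f\ge0$ be absolutely continuous on $[0,1]$ with $f(0)=f(1)=0$, and let $P_i\ge0$ be integrable functions of $u_{-i}$. The function $\xi=-\sum_iP_if'(u_i)$ has integral zero. Integrating along lines, and discarding the nonnegative contributions of lines with no interval of positive length, gives
$$\sum_i\int_iP_i\,[f(s_i)+f(t_i)]\le\int_B\xi+\int_{B'}\xi\le\int|\xi|.\tag{4}$$

*Step 3: a logarithmic estimate.* Take $P_i=1$ and $f(x)=-x\ln x-(1-x)\ln(1-x)$. Subadditivity of entropy, applied to the cuts of $[0,1]$ at $s_i$ and $t_i$, gives $\ell_i\ln(1/\ell_i)\le f(s_i)+f(t_i)$. Here $\xi$ is a sum of $D$ independent standard logistic variables, each of variance $\pi^2/3<4$. So (2) and (4) give
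$$\varepsilon\ln\lambda\le 2/\sqrt D.\tag{5}$$

*Step 4: a linear estimate.* We show that
$$\varepsilon\lambda\le3\varepsilon+6/\sqrt D.\tag{6}$$
For $D\le3$ this follows from $\varepsilon\lambda\le1$. For $D\ge4$, put $\alpha=1/D$ and $\kappa(x)=2\min(x,1-x)$, and define
$$P=\prod_j\kappa(u_j)^{-\alpha},\qquad P_i=\prod_{j\ne i}\kappa(u_j)^{-\alpha},\qquad f=\kappa^{1-\alpha},\qquad V_i=P_if(u_i).$$
Almost everywhere, $\prod_iV_i=1$ and $P_i|f'(u_i)|=2(1-\alpha)P$. On an interval $[s,t]$ we have $2f\le f(s)+f(t)+\int_s^t|f'|$. Thus (3) and (4) give
$$\varepsilon\lambda\le\frac1{2D}\int|\xi|+(1-\alpha)\int_SP,\qquad \xi=2(1-\alpha)P\sum_i\operatorname{sgn}(u_i-\tfrac12).$$

Under the uniform distribution on the cube, the $\kappa(u_j)$ are independent and uniform, and they are independent of the signs. Hence $M=\int P=(1-\alpha)^{-D}$, and $(1-\alpha)M<3$. The sum of signs has mean absolute value at most $\sqrt D$, so the first term is at most $3/\sqrt D$. For the second term,
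$$\frac{\operatorname{Var}P}{M^2}=\Bigl(1+\frac1{D(D-2)}\Bigr)^D-1\le\exp(2/D)-1\le\frac4D .$$
Therefore $\int_SP\le\varepsilon M+\frac12\int|P-M|\le M(\varepsilon+1/\sqrt D)$. This proves (6).

*Step 5: conclusion.* If $\lambda\le3$, then $\lambda-1\le2\ln\lambda$, and (5) gives $\varepsilon(\lambda-1)\le4/\sqrt D$. If $\lambda>3$, then (5) gives $\varepsilon\le2/\sqrt D$, and (6) gives $\varepsilon(\lambda-1)\le10/\sqrt D$. ∎

### 4.2 Single node abstraction

**Lemma 4** *If a regular node $A$ alone is abstracted, and its superstates with more than one state have probability at most $\delta$, then the width is at most $\Psi_{D(A)}(\delta)$.*

*Proof.* Let $\mathcal T$ consist of $A$ and its common causes, so that $|\mathcal T|=D=D(A)$. For $T\in\mathcal T$, Lemma 2 shows that all arcs entering the block of $T$ come from gates that are ancestors of $T$. These gates are common causes, and hence decisive.

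Raise their values while keeping the uniform variables of the block fixed. Only their descendants can change. These are decisive, so all changes travel along $+$ arcs, and $T$ cannot decrease. The conditional CDF of $T$ given the entering gates is therefore nonincreasing in each of them.

Replace each such block by the single node $T$ with this conditional CDF. Non-gates have no children outside their block, so the joint distribution of the remaining nodes is unchanged. The same replacement works in both abstract networks, because the children of $A$ lie in the block of $Z$.

Take the quantile representation of the reduced network, and fix the uniform variables in the block of $Z$. The others form a point $u\in[0,1]^D$. Write $A=\varphi(u)$, and let $g(a,u)$ be the value of $Z$ when the children of $A$ are given the value $a$. Both functions are nondecreasing, again because changes travel only along $+$ arcs.

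If $\varphi(u)$ lies in the superstate $I$, then the two abstract networks output $g(\max I,u)$ and $g(\min I,u)$. Hence $\overline F(z)-\underline F(z)$ is the average, over the fixed variables, of the volume of $\bigcup_IS_I$, where
$$S_I=\{u:\varphi(u)\in I,\ \ g(\min I,u)\le z<g(\max I,u)\}.$$
Each $S_I$ is an order-convex finite union of boxes. It is empty if $I$ has one state, and otherwise has volume at most $\Pr(A\in I)\le\delta$.

Suppose $u\in S_I$ and $u'\in S_J$, with $u\le u'$ and $I\ne J$. Since $\varphi$ is nondecreasing, $I$ lies below $J$. Then
$$z<g(\max I,u)\le g(\min J,u')\le z,$$
a contradiction. So Lemma 3 applies. ∎

*Proof of the upper estimate in part 3.* Let $q=\lceil k/2\rceil$. Make each quantile $\min\{a:F(a)\ge j/q\}$, $1\le j<q$, a superstate by itself. The other states form at most $q$ intervals, each of probability at most $1/q$. We call this the *$q$-quantile partition*. It has at most $2q-1\le k$ superstates, so
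$$W_k(A)\le\Psi_D(2/k)\qquad(k\ge2).\tag{7}$$
For $k\ge2^{D+1}$ we have $(k/2)^{1/D}-1\ge\frac12(k/2)^{1/D}\ge\frac14k^{1/D}$, which gives the estimate. ∎

### 4.3 Multiple node abstraction

*Proof of part 2.* The strengthened network uses only minima, and minima commute. We can therefore build it by abstracting one node at a time in any order, even when nodes share children. Every intermediate network conforms to $G$. By Lemma 4, the step for $A$ changes $F(z)$ by at most $\Psi_{D(A)}(\delta_A)$, provided the condition on $\delta_A$ holds in the network just before that step.

If we process descendants first, the tables of $A$ and its ancestors are still the original ones at that moment. If we process ancestors first, they are already the final ones. These two orders give the two versions of the statement. The weakened network is treated in the same way. ∎

Abstracting further nodes can only widen the bounds. Parts 2 and 3 thus show that, on a fixed graph with $k$ superstates for each node in a set of regular nodes, the worst-case width is $\Theta(k^{-1/\max_AD(A)})$. We do not claim that the dependence on $|\mathcal A|$ is optimal.

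### 4.4 Limits of abstraction

Our examples are *linear networks*, given by
$$Y=\sum_{X\to Y}\beta_{XY}X+N_Y,$$
with independent noises $N_Y$ that take finitely many values. The states of $Y$ are all real values obtainable from states of its parents and values of its noise. The network conforms if $\beta\ge0$ on $+$ arcs and $\beta\le0$ on $-$ arcs. Unspecified coefficients and noises are zero. The *total effect* of $X$ on $Y$ is the sum, over paths from $X$ to $Y$, of the products of the coefficients.

*Proof of the lower estimate in part 3.* We arrange that $A$ encodes all $D$ noises while $Z$ depends only on their sum.

At each decisive $X\neq Z$, we choose positive coefficients on the outgoing arcs, with sum 1. Every decisive node then has total effect 1 on $Z$. Its total effect $\rho_X$ on $A$ satisfies
$$\rho_A=1,\qquad\rho_Z=0,\qquad\rho_X=\sum_{X\to Y}\beta_{XY}\rho_Y\quad(X\ne A,Z).$$
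By Lemma 2(i) and induction, $\rho$ is constant on the decisive nodes of each block.

Choose the coefficients children first, so that the numbers $\rho_T$, $T\in\mathcal T$, are linearly independent over $\mathbb Q$. To see that this is possible, consider the turn of a common cause $C$. It has children in two blocks. Their values of $\rho$ differ, because the values already chosen on $\mathcal T$ are distinct and nonzero, while $\rho_Z=0$. As the coefficients at $C$ vary, $\rho_C$ therefore ranges over an open interval. We choose it outside the countable rational span of the earlier values.

Let $r=\lceil(4k)^{1/D}\rceil$, so that $2\le r\le5k^{1/D}$. For $T\in\mathcal T$, let $N_T$ be uniform on $\{1,\dots,r\}$. The sum $\Sigma=\sum_TN_T$ has standard deviation $\sigma\le r\sqrt{D/12}$. Let $J$ be the set of integers within $2\sigma$ of its mean. Then $|J|\le4\sigma+1\le2r\sqrt D$, and $\Pr(\Sigma\in J)\ge3/4$ by Chebyshev's inequality. Let $-N_Z$ be uniform on $J$. We obtain
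$$A=\sum_{T\in\mathcal T}\rho_TN_T,\qquad Z=\Sigma+N_Z.$$

By linear independence, $A$ is uniform on $r^D\ge4k$ values. For any partition into at most $k$ superstates, $A$ is the top of its superstate with probability at most $1/4$. So with probability at least $1/2$, we have $\Sigma\in J$ and $A$ is not a top. Conditionally on this, $Z=0$ with probability $1/|J|$.

Strengthening raises $Z$ by exactly the amount by which $A$ is rounded up. Hence
$$F(0)-\underline F(0)\ge\frac1{2|J|}\ge\frac1{20\sqrt D\,k^{1/D}}.\qquad∎$$

The same example limits methods other than the dominance policy.

**Corollary 1** *Let $A$ be regular. Suppose a deterministic procedure returns valid bounds on every conforming network, and reads the tables of the children of $A$ at fewer than $k$ states of $A$. It may choose these states adaptively and read all other tables freely. Then on some network its bounds have width at least $1/(20\sqrt D\,k^{1/D})$.*

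*Proof.* Run it on the network above. Use the states it reads, together with the greatest state, as the tops of at most $k$ superstates. The strengthened network conforms and agrees with everything that was read. The returned bounds must therefore be valid for both networks. ∎

*Proof of part 4.* For every $m$, we give a network in which every partition into at most $k$ superstates has width at least $1-k/m$.

*Case 1: some arc $A\to Y$ is marked $?$.* Let $A$ be uniform on $\{1,\dots,m\}$, let $Y$ be its parity, and copy $Y$ to $Z$ along a path. On each superstate with more than one state, the two abstract networks output 1 and 0. The remaining superstates have total probability at most $k/m$.

*Case 2: $A$ has outgoing arcs of both signs.* Put coefficient $1$ on one $+$ arc from $A$ and $-1$ on one $-$ arc. Put coefficient $1$ on one outgoing arc of each decisive node other than $Z$. Let $N_A$ be uniform on $\{1,\dots,m\}$. Then $Z=0$, whereas the strengthened network outputs $\max I-\min I$ when $A\in I$. This is positive with probability at least $1-k/m$.

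*Case 3: $A$ is decisive.* Let $C$ be the last common cause, in an ancestral ordering, that is not decisive. An *exit* is a path from $C$ to the first gate it meets after $C$. That gate is decisive, and the exit lies in its block apart from $C$. Say that a path *allows* a sign if it contains a $?$ or has that product of signs.

Each sign is allowed by some exit, since otherwise $C$ would be decisive. By Lemma 2(i), exits reach at least two gates. Hence two exits to different gates $V,V'$ allow opposite signs. Indeed, if a positive and a negative exit end at the same gate, an exit to another gate can be paired with one of them.

By Lemma 2(iii), no single node meets all paths from $\{V,V'\}$ to $\{A,Z\}$. Menger's theorem gives two disjoint paths between these sets, and all their arcs are marked $+$. By Lemma 2(ii), the path from $V$ avoids the block of $V'$, and vice versa. Joining these paths to the exits gives a path $\Pi$ from $C$ to $A$ and a path $\Pi'$ from $C$ to $Z$. They share only $C$ and allow opposite signs.

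Put conforming coefficients $\pm1$ on $\Pi$ and $\Pi'$, with products $\tau$ and $-\tau$ respectively. Follow a path from $A$ toward $Z$ until it first meets $\Pi'$, and put coefficient 1 on its arcs. The meeting node is decisive, so the rest of $\Pi'$ also has coefficients 1. Let $N_C$ be uniform on $\{1,\dots,m\}$. Then $A=\tau C$ and $Z=A-\tau C=0$. The strengthened network outputs a positive value unless $A$ is the top of its superstate, which has probability at most $k/m$. ∎

Part 3 gives matching estimates on every graph for $k\ge2^{D+1}$. For smaller $k$, estimate (7) remains the best possible in terms of $D$ and $k$.

**Proposition 1** *Let $4\le k\le2^{D+1}$. Every regular node with $D(A)=D$ has $W_k(A)\le\min\{1,20\sqrt D/\ln k\}$. On some graph, such a node has $W_k(A)\ge c\min\{1,\sqrt D/\ln k\}$, where $c>0$ is absolute.*

*Proof.* The upper estimate follows from (7) and $(k/2)^{1/D}-1\ge(\ln k)/(2D)$.

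For the lower estimate we use the random monotone formulas of Talagrand (1996). Take $d=D-1$ roots, each a parent of $A$ and $Z$, and an arc $A\to Z$, all marked $+$. Let $t=\lceil2\log_2k\rceil+t_0$ for a large integer constant $t_0$. If $d<4t$, then $D=O(\ln k)$ and the lower estimate in part 3 suffices.

Otherwise let the roots be fair bits. Put $\pi_s=\binom st/\binom dt$, $s_0=\lfloor d/2\rfloor$, and $M=\lfloor1/\pi_{s_0}\rfloor$. Draw $M$ independent conjunctions, each of $t$ distinct random roots. Let $S_j$ be the set of inputs that satisfy conjunction $j$ and no other.

If $0\le s_0-s\le d/(8t)$, then $1\ge\pi_s/\pi_{s_0}\ge(1-1/(2t))^t\ge1/2$. An input with $s$ ones then lies in $\bigcup_jS_j$ with probability $M\pi_s(1-\pi_s)^{M-1}\ge1/12$. Each value of $s$ within $\sqrt d$ of $s_0$ has probability $\Omega(1/\sqrt d)$. So for some choice of conjunctions,
$$\Pr\Bigl(\bigcup_jS_j\Bigr)\ge c_1\min\{1,\sqrt d/t\},$$
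with $c_1>0$ absolute. Any $k$ of the sets have total probability at most $k2^{-t}\le2^{-t/2}$, which is at most $c_1/(2t)$ when $t_0$ is large.

When no conjunction holds, set $A=0$ and $Z=0$. When at least two hold, set $A=M+1$ and $Z=1$. On $S_j$, set $A=j$, and let the table of $Z$ output 1 exactly when the supplied value of $A$ exceeds $j$. These tables conform. Strengthening changes $Z$ on every $S_j$ except the at most $k$ for which $j$ is a top. The width is therefore at least $\frac12c_1\min\{1,\sqrt d/t\}$. ∎

### 4.5 Evidence below the abstracted nodes

Condition 3 of Theorem A can be removed at a cost that depends on $\Pr(e)$. Let $E$ be any set of nodes not containing $Z$. Delete the arcs leaving $E$ and substitute $e$ in the affected tables. This preserves $\Pr(z,e)$. Then add a node $Z^*$ with parents $E\cup\{Z\}$, defined by
$$Z^*=\begin{cases}Z&\text{if }E=e,\\ \top&\text{if }E\ge e\text{ coordinatewise and }E\ne e,\\ \bot&\text{otherwise,}\end{cases}$$
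where $\bot$ and $\top$ lie below and above all states of $Z$. All arcs into $Z^*$ can be marked $+$. Theorem 1 now applies with query $Z^*$ and no evidence. For instance, if all original arcs are marked $+$, every ancestor of $Z^*$ is regular.

**Corollary 2** *Bounds of width $w<\Pr(e)/2$ on the CDF of $Z^*$ yield lower and upper bounds of $F(z\mid e)$, each with error at most $2w/\Pr(e)$.*

*Proof.* Both $a=\Pr(Z\le z,e)$ and $b=\Pr(Z>z,e)$ are differences of two values of that CDF. We thus obtain nonnegative bounds $\underline a,\overline a,\underline b,\overline b$, each with error at most $2w$. Then
$$\frac{\underline a}{\underline a+\overline b}\le\frac a{a+b}\le\frac{\overline a}{\overline a+\underline b},$$
and the denominators are positive. The error on the right is
$$\frac{\overline a(b-\underline b)+\underline b(\overline a-a)}{(a+b)(\overline a+\underline b)}\le\frac{2w}{\Pr(e)}.$$
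Exchanging $a$ and $b$ treats the left side. ∎

## 5 Potential Applications

Part 2 of Theorem 1 bounds the error by the probabilities of superstates in the abstract network, which an anytime algorithm can observe. This supports the heuristic of Wellman and Liu (1994), who split the most probable superstate. It also allows good partitions to be found without evaluating the original network.

**Corollary 3** *Consider a network without evidence, with $n\ge2$ nodes, all decisive, and at most $m\ge2$ states per node. Suppose its conditional CDFs can be looked up, and that a tree decomposition of width $b$ of its moral graph is given. Let $D=\max_AD(A)$ and $0<\varepsilon<1$. Then bounds of $F(z)$ that differ by at most $\varepsilon$ can be computed deterministically with $(n/\varepsilon)^{O(bD)}\log m$ lookups and arithmetic operations.*

*Proof.* Let $q=\lceil(2n/\varepsilon)^D\rceil$, and build the strengthened network in ancestral order. At each node, variable elimination gives the joint distribution of the superstates of its at most $b$ parents. Its CDF is then a known mixture of at most $(2q)^b$ table rows. At each node other than $Z$, binary search finds the $q$-quantile partition with $O(q\log m)$ evaluations of this mixture. The abstract tables require only entries at ends of superstates.

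By part 2, the error is at most $nq^{-1/D}\le\varepsilon/2$. Build the weakened network in the same way, with its own partitions. ∎

The width also quantifies the pruning of decisions proposed by Liu and Wellman (1998). Let $u(d,z)$ be supermodular and let $d^*$ be optimal. For any alternative $d$, the difference $u(d^*,z)-u(d,z)$ is monotone in $z$. Let $L$ be its maximum minus its minimum. By summation by parts, bounds of width $w$ enclose its expectation in an interval of length at most $Lw$. They therefore eliminate $d$ whenever its expected utility falls short of the optimum by more than $Lw$.

## 6 Related work

The closest work is that of Liu and Wellman (1998), developed further in (Liu & Wellman 2004). The dominance policy, and its validity and monotone improvement under the conditions of Theorem A, are theirs. Part 1 of Theorem 1 extends that result by a standard monotone coupling (Kamae, Krengel, & O'Brien 1977). Our contribution is parts 2–4: the error guarantee, its exact order on every graph, and the characterization of the nodes for which a guarantee exists. We know of no earlier result of this kind for general signed graphs.

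Special cases with $D=1$ are known. Meka and Zuckerman (2013) round states to the ends of intervals to sandwich a monotone read-once branching program of length $T$ between programs with $2T/\varepsilon$ states per layer. Cohen, Shimony, and Weiss (2015) trim distributions in task trees with a guaranteed error in the CDF, and Cohen, Grinshpoun, and Weiss (2022) optimize the individual trimming step. Accumulating errors one node at a time, as in Section 4.3, is familiar from this work. Theorem 1 shows that the rate $1/k$ holds for all conforming tables exactly when the node is decisive and has no common cause.

Ando (2019) handles multiply connected graphs of bounded treewidth in the particular problem of longest paths, using numerical translations of the CDF. Maggioni and Pflug (2019) use stochastic dominance to obtain bounds for multistage stochastic programs. Our estimates use only the order of the states. Rates of the form $k^{-1/D}$ also occur in the integration of monotone functions of $D$ variables (Papageorgiou 1993). Here a single variable is partitioned, and the dimension arises from the graph.

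Several tools come from combinatorics. Step 1 of Lemma 3 is the entropy form (Han 1978) of the Loomis–Whitney (1949) inequality. Steps 2 and 3 adapt the classical bound on the total influence of a monotone function (see Bshouty & Tamon 1996). Pairwise incomparable families in the Boolean lattice are studied by Behague et al. (2023) and by Galliano and Kang (2024). The gates of Lemma 2 are a form of the post-dominators used in flow graph analysis. Finally, Carter (2022) showed that some standard sign inferences fail for non-binary variables, and the construction in Lemma 1(b) exploits a related loss of signs under conditioning.

## 7 Summary

The signed graph determines both whether the dominance policy gives bounds and how fast they converge in the worst case. Admissible nodes always give bounds, but only regular nodes give convergence independent of the number of original states. For a regular node with $D-1$ common causes and $k\ge2^{D+1}$ superstates, the worst-case width is $k^{-1/D}/\sqrt D$ up to absolute constants. Quantile partitions attain this rate, and no deterministic method with guaranteed bounds improves its order while inspecting as few states.
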